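# Chopped Symmetric Point Tracking: Optimal Joint Calibration and Training in Analog Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Analog in-memory training must locate two unknowns: the minimizer of the loss and the symmetric point (SP) of the device. Xiao et al. (2026) state that their algorithm RIDER finds both with error $O(K^{-1/2}+\Delta w_{\min})$ after $K$ iterations, where $\Delta w_{\min}$ is the pulse granularity. They also propose a chopped variant, E-RIDER, without a convergence proof. We show that the RIDER guarantee is false, because the iteration can have a conserved quantity. We then prove that chopping restores the guarantee and improves it. E-RIDER attains the claimed rate without convexity and without the original threshold on the gradient magnitude. For a strongly convex loss and an attracting SP, a rarely used range safeguard gives last-iterate mean squared error $O(1/K+\Delta w_{\min})$ for both the weights and the SP estimate. Without the safeguard, the $1/K$ rate holds in probability down to the granularity floor. The reference array needs only $O(\log K)$ reprogrammings. Lower bounds match the rate, the floor and the number of reprogrammings.

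## 1 Introduction

Analog in-memory computing stores weights as conductances and multiplies by them in place. This saves much of the energy spent on moving data, but it makes updates imprecise. Consider minimizing $f(W)=\mathbb E_\xi f(W;\xi)$ over $W\in\mathbb R^D$. An array in state $W$ that is asked to move by $\Delta$ moves, up to a discretization error, by

$$
\mathcal A(\Delta;W)=\Delta\odot F(W)-|\Delta|\odot G(W),\qquad F=\frac{q_-+q_+}{2},\quad G=\frac{q_--q_+}{2}.\tag{1}
$$

Here $q_+$ and $q_-$ are the unknown coordinatewise responses to up and down pulses. A *symmetric point* is a state $W^\diamond$ with $G(W^\diamond)=0$. Gradient noise pulls an array towards its SP, which biases training.

RIDER (Xiao et al., 2026) accumulates gradients on an auxiliary array $P$, estimates its SP by a moving average $Q$, and transfers $P-Q$ to $W$. Suppose $f$ is smooth and $\mu$-strongly convex, the gradient variance is at most $\sigma^2$, and every coordinate of the stochastic gradient has mean magnitude at least $C_\star$. Let $\kappa=q_{\max}/q_{\min}$. Their main result, Theorem 3.7, asserts that

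$$
C_\star\ge\frac{4\sqrt2\,\sigma\kappa^{3/2}}{\mu}\quad\Longrightarrow\quad E_K\le O(K^{-1/2})+\Theta(\Delta w_{\min}),\tag{2}
$$

where $E_K$ averages the training and tracking errors over $K$ iterations. Their experiments use E-RIDER, in which a random sign, the *chopper*, multiplies the gradient. They report a sharp loss of accuracy when it is switched off. This raises two questions.

> **Q1)** *Does RIDER converge without the chopper?*
>
> **Q2)** *How fast can the chopped algorithm learn the weights and the SP together?*

### 1.1 Our contributions

**C1)** We disprove (2) on a one-dimensional quadratic (Theorem 2.5).

**C2)** We prove the conclusion of (2) for E-RIDER, for every $C_\star>0$ and for nonconvex losses (Theorem 3.1).

**C3)** For an attracting SP, we improve the rate from $K^{-1/2}$ on average to $1/K$ at the last iterate, jointly for the weights and the SP (Theorem 3.3). The iteration complexity falls from $\delta^{-2}$ to $\delta^{-1}$, with $O(\log(1/\delta))$ reprogrammings.

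**C4)** We show that the rate is optimal among all methods, and that the floor and the reprogramming count are optimal for E-RIDER (Theorems 2.5 and 3.4).

### 1.2 Related works

Auxiliary arrays go back to Tiki-Taka (Gokmen and Haensch, 2020). The analyses of Wu et al. (2024, 2025) obtain exact convergence when the SP is calibrated to zero. Li et al. (2025) lower the granularity floor with several calibrated arrays. Wu et al. (2026) prove a last-iterate rate $\tilde O(1/K)$ when the SP is known. Our bound has no logarithm and also estimates the SP, although we do not improve their dependence on $\kappa$. Choppers, and resetting the reference when the chopper flips, were brought to analog training by Rasch et al. (2024). We know of no earlier convergence theorem for E-RIDER.

Our proof uses the asymmetry potential of Xiao et al. (2026) and three standard tools: a momentum Lyapunov function with a cross term (see Gess and Kassing, 2023), virtual iterates (see Karimireddy et al., 2019), and a perturbed Lyapunov function (Kushner and Yin, 2003). To handle sign-dependent responses, we replace the usual inner-product cross term by a concave function.

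## 2 Limits of SP Tracking without Chopping

### 2.1 Mathematical Model of E-RIDER

Subscripts $p$ and $w$ indicate the array, and $\Pi$ is the projection onto $[-R,R]^D$.

**Algorithm 1 (E-RIDER).** Fix $W_0$, $P_0$, $Q_0=\tilde Q_0$, $c_0=1$, $\gamma\ge0$, $R\in(0,\infty]$, and deterministic sequences $\alpha_k,\beta_k,\eta_k,p_k$. At iteration $k$, compute

$$
\begin{aligned}
\bar W_k&=W_k+\gamma c_k(P_k-\tilde Q_k),\qquad g_k=\nabla f(\bar W_k;\xi_k),\\
P_k^+&=P_k+\mathcal A_p(-\alpha_kc_kg_k;P_k)+b_k,\\
W_{k+1}&=W_k+\mathcal A_w\big(\beta_kc_k(P_k^+-\tilde Q_k);W_k\big)+b_k',\\
Q_k^+&=(1-\eta_k)Q_k+\eta_kP_k^+.
\end{aligned}
$$

Then flip the chopper with probability $p_k$, independently of the past.

- **No flip.** Set $c_{k+1}=c_k$ and $(P_{k+1},Q_{k+1})=(P_k^+,Q_k^+)$. Set $\tilde Q_{k+1}=Q_{k+1}$ in the *synchronous* version and $\tilde Q_{k+1}=\tilde Q_k$ in the *lazy* version.
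- **Flip.** Set $c_{k+1}=-c_k$, $P_{k+1}=\Pi P_k^+$, and $\tilde Q_{k+1}=Q_{k+1}=Q_k^++\Pi P_k^+-P_k^+$.

For $R=\infty$ this is the algorithm of Xiao et al. Their displayed updates are synchronous, and their practical implementation is lazy. RIDER is the synchronous version with $p_k\equiv0$. A finite $R$ is our range safeguard. It acts only at a flip, and only if $P$ has left the box. As in their model, reads and reprogrammings are exact.

We rescale the stepsizes so that $q_{\max}=1$.

**Assumption 2.1 (Objective).** $f$ is $L$-smooth and $f^*=\inf f>-\infty$.

**Assumption 2.2 (Gradient noise).** The samples are i.i.d. At every $W$, the stochastic gradient is unbiased, has variance at most $\sigma^2$, and satisfies $\mathbb E|[\nabla f(W;\xi)]_i|\ge C_\star>0$ for each $i$. We enlarge $\sigma$ if needed so that $\sigma\ge C_\star$.

**Assumption 2.3 (Discretization).** Given everything generated before them, $b_k$ and $b_k'$ have mean zero and second moments at most $\alpha_k\nu$ and $\beta_k\nu$. Here $\nu=\Theta(\Delta w_{\min})$ and $\nu\le1$.

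**Assumption 2.4 (Devices).** All responses lie in $[1/\kappa,1]$. Those of $P$ are $L_q$-Lipschitz. The potential $\varphi$ with $\nabla\varphi=G_p$ is bounded below, and we normalize $\inf\varphi=0$.

The proof given for (2) also uses Lipschitz responses and a finite $\inf\varphi$. We measure error by

$$
\mathcal E_k=\|\nabla f(W_k)\|^2+\|P_k-Q_k\|^2+\|P_k-\tilde Q_k\|^2+\|G_p(P_k)\|^2,\qquad E_K=\frac1K\sum_{k<K}\mathbb E\mathcal E_k.
$$

For RIDER and strongly convex $f$, this is the metric in (2) up to constant factors, since $\mu\|W-W^*\|\le\|\nabla f(W)\|\le L\|W-W^*\|$.

### 2.2 Non-convergence of RIDER

Take $D=1$, $\xi$ uniform on $\{\pm1\}$, and

$$
\nabla f(w;\xi)=16w+\xi,\qquad q^w_\pm\equiv1,\qquad q^p_\pm(w)=\frac{3\mp\tanh w}{4},\qquad W_0=1,\quad P_0=Q_0=-1.\tag{3}
$$

Let $b_k\sim\mathcal N(0,\alpha_k\nu)$ and $b_k'\sim\mathcal N(0,\beta_k\nu)$ be independent of all other randomness. Then $\sigma=C_\star=1$, $\kappa=2$ and $\mu=16$, so every hypothesis of (2) holds.

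**Theorem 2.5 (Flips are necessary).** *On instance (3), run the lazy version with any parameters, or the synchronous version with any parameters such that $\beta_k=t\eta_k$ for a constant $t\ge0$. Then*

$$
\mathbb E\mathcal E_k\ge\frac1{200}\prod_{j<k}(1-p_j)\qquad\text{for all }k.
$$

*In particular, RIDER with any constant positive stepsizes has $E_K\ge1/200$ for all $K$ and $\Delta w_{\min}$. Hence (2) is false.*

The proof is in Appendix C.1. Without flips, $W$ and $Q$ integrate the same signal, so $W_k-tQ_k$ changes only through discretization noise.

**Remark 2.6.** In Appendix E.1 of Xiao et al., a positive multiple of $\|\nabla f(\bar W_k)\|^2$ is carried forward as the same multiple of $f(\bar W_k)-f^*$. On (3), these quantities differ by the factor $2\mu=32$.

## 3 Convergence of Chopped SP Tracking

### 3.1 Stepsize Design

RIDER can stall where the push of the gradient on $P$ cancels the pull of the SP. A flip reverses the push and leaves the pull unchanged, so both must vanish at a rest point. We therefore flip somewhat faster than the arrays move. Constant ratios between these time scales suffice.

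Put $\chi=\kappa^{-2}$, $\epsilon=\chi/2000$ and $\tau=\sqrt{C_\star/\sigma}\le1$. Let $r=1$ in the lazy version and $r=\epsilon/2$ in the synchronous version. Fix constants $a,s>0$ with

$$
sL\le r\epsilon\tau,\qquad \gamma aL\le\epsilon\tau,\qquad \sigma L_qa\le r\epsilon^2.\tag{4}
$$

A sequence $\theta_k$ is *admissible* if $\epsilon^2\ge\theta_k\ge\theta_{k+1}\ge(1-\theta_k/4)\theta_k>0$. Given such a sequence, set

$$
\alpha_k=a\theta_k,\qquad\beta_k=\frac sa\theta_k,\qquad p_k=r\theta_k.\tag{5}
$$

In the synchronous version take $\eta_k=(\theta_k-p_k)/(1-p_k)$. In the lazy version take any $\eta_k\in[\theta_k/\epsilon^2,1]$.

### 3.2 Convergence Analysis

The next two theorems cover both versions. Constants $C$ may depend on the problem, the fixed parameters and the initial point, but not on $K$ or $\nu$.

**Theorem 3.1 (General devices).** *Under Assumptions 2.1–2.4, take $R=\infty$ and $\theta_k\equiv\epsilon^2/\sqrt K$. Then $E_K\le C(K^{-1/2}+\nu)$.*

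This gives the conclusion of (2) without its threshold and without convexity. The proof uses Assumption 2.2 only at the query points. To estimate the SP itself, we need it to be identifiable.

**Assumption 3.2 (Attracting SP).** There are $W^\diamond$ and $\mu_q>0$ such that, for each coordinate $i$ and all $w$,

$$
\operatorname{sgn}(w-W_i^\diamond)\,G_{p,i}(w)\ge\mu_q\min\{|w-W_i^\diamond|,1\}.
$$

This includes the monotone responses in Definition C.1 of Xiao et al., taken on an operating range around the SP and held constant outside it.

**Theorem 3.3 (Optimal joint rate).** *Let Assumptions 2.1–2.4 and 3.2 hold. Suppose $\|\nabla f\|^2\ge2\mu(f-f^*)$ with $0<\mu\le L$, as holds under $\mu$-strong convexity.*

*(a) Take a finite $R\ge\max\{1,\|W^\diamond\|_\infty\}$ and*

$$
\rho=\min\Big\{\frac{\chi\mu s}{4},\ \frac{aC_\star\mu_q^2}{40R^2L_q}\Big\},\qquad\theta_k=\frac{2}{\rho(k+k_0)},\qquad k_0\ge\frac2{\rho\epsilon^2}.
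$$

*Then for all $K\ge1$,*

$$
\mathbb E\big[\mathcal E_K+\|\Pi Q_K-W^\diamond\|^2\big]\le C\Big(\frac1K+\nu\Big),\qquad E_K\le C\Big(\frac{\log 2K}{K}+\nu\Big).
$$

*(b) Take $R=\infty$. For each $\zeta\in(0,1)$ there are a schedule $\theta_k\propto1/(k+k_0)$ and a constant $C_\zeta$ such that, for every $1\le K\le1/\nu$,*

$$
\mathbb P\big(\mathcal E_K+\|Q_K-W^\diamond\|^2\le C_\zeta/K\big)\ge1-\zeta.
$$

Both theorems are proved in Appendix B.

### 3.3 Optimality and Pulse Complexity

**Theorem 3.4 (Lower bounds).**

*(a) In (3), replace the gradient by $16(w-w^*)+\xi$ with $\xi\sim\mathcal N(0,1)$. Every method that learns about $w^*$ through one stochastic gradient per iteration satisfies*

$$
\sup_{|w^*|\le1}\mathbb E|\nabla f(W_K)|^2\ge\frac1{K+1},\qquad\sup_{|w^*|\le1}\frac1K\sum_{k<K}\mathbb E|\nabla f(W_k)|^2\ge\frac{\log K}{K}.
$$

*(b) On (3), run Algorithm 1 with $R\in[1,\infty]$, $\alpha_k\to0$, $\sum_k\alpha_k=\infty$ and $\sup_kp_k/\alpha_k<\infty$. Then $\limsup_k\mathbb E\mathcal E_k\ge c\nu$, where $c>0$ depends only on $\gamma$ and $\sup_kp_k/\alpha_k$.*

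Part (a) is the classical statistical bound. Both parts are proved in Appendix C.2.

**Corollary 3.5 (Overall complexity).** *In Theorem 3.3(a), reaching an error $\delta$ with $2C\nu\le\delta\le1/2$ takes $O(1/\delta)$ iterations. In expectation, they use $O(\log(1/\delta))$ flips and $O(\sqrt D\,\Delta w_{\min}^{-1}\log(1/\delta))$ elementary update pulses.*

Indeed, $\sum_{k<K}\theta_k=O(\log 2K)$. Iteration $k$ sends $(\alpha_k\|g_k\|_1+\beta_k\|P_k^+-\tilde Q_k\|_1)/\Delta w_{\min}$ pulses on average, and both vectors have bounded second moments by Theorem 3.3(a).

Corollary 3.9 of Xiao et al. counts iterations and claims $O(\delta^{-2})$. The lazy version reprograms only at flips, so it needs $O(\log(1/\delta))$ reprogrammings. This order is optimal: for any schedule with $p_k\le1/2$, Theorem 2.5 and $1-p_k\ge4^{-p_k}$ force $\sum_{k<K}p_k\ge\log_4\frac1{200\delta}$.

## 4 Conclusions

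RIDER can stall at constant error, while E-RIDER learns the weights and the SP at the optimal rate with logarithmically many flips. Our constants are conservative, and we have run no experiments. The sharp dependence on $\kappa$ and the effect of noisy reads remain open.

---

## A Notations and Preliminaries

In Appendices A and B, Assumptions 2.1–2.4 hold and the parameters follow Section 3.1. Either $R=\infty$, or Assumption 3.2 holds and $R$ is as in Theorem 3.3(a). We omit the index $k$ where it is clear. Let $\mathcal F_k$ be the history before iteration $k$, and let $\mathbb E_c$ average over the flip of iteration $k$ only. All iterates have finite second moments, by induction.

Put $\eta'=\eta$ in the synchronous version and $\eta'=0$ in the lazy version. In both cases,

$$
(1-p)(1-\eta')=1-\theta,\quad(1-\eta)^2\le1-\theta,\quad2p\le\eta,\quad\theta\le2\eta,\quad p^2\le\epsilon^2\theta\eta.\tag{6}
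$$

**Drift and noise.** Let $\bar v_k=\nabla f(\bar W_k)$ and $S_k=\mathbb E[\,|g_k|\mid\mathcal F_k]$. Define $u_k$ and $\omega_k$ by

$$
u=F_p(P)\odot\bar v+cS\odot G_p(P),\qquad c(P^+-P)=a\theta(\omega-u).
$$

Then $\mathbb E[\omega\mid\mathcal F_k]=0$. The map $g\mapsto g\odot F_p+c|g|\odot G_p$ is 1-Lipschitz, so it does not increase variance. Hence

$$
\theta_k\,\mathbb E[\|\omega_k\|^2\mid\mathcal F_k]\le\Omega_k:=\theta_k\sigma^2+\nu/a.
$$

**Residuals.** Let $z_k=c_k(P_k-\tilde Q_k)/a$ and $y_k=c_k(P_k-Q_k)/a$. They follow the linear recursion

$$
z_k^+=z_k+\theta(\omega-u),\qquad y_{k+1}=c_kc_{k+1}(1-\eta)\big(y_k+\theta(\omega-u)\big),\qquad z_{k+1}=\begin{cases}(1-\eta')z_k^+&\text{no flip},\\ y_{k+1}&\text{flip}.\end{cases}
$$

The safeguard does not appear, because it translates $P$ and $Q$ together.

Let $(m,\ell)$ solve this recursion with input $u$ in place of $\omega-u$, starting from $(-z_0,-y_0)$. Let $(n,o)$ solve it with input $\omega$, starting from zero. Then $z=n-m$ and $y=o-\ell$, with $m^+=m+\theta u$ and $n^+=n+\theta\omega$.

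**Virtual weights.** Put $B_0=0$, $B_{k+1}=(1-\theta)B_k+b_k'$, $X_k=W_k-B_k$ and $v_k=\nabla f(X_k)$. For some $q\in[1/\kappa,1]^D$,

$$
X_{k+1}-X_k=\theta s\big(-q\odot m^++q\odot n^++B_k/s\big).\tag{7}
$$

**Sizes.** Let $\bar m=\max\{\|m_k\|,\|m_k^+\|\}$ and $\bar\ell=\max\{\|\ell_k\|,\|\ell_{k+1}\|\}$. Define nonnegative scalars by

$$
\begin{gathered}
M^2=\bar m^2+\frac{2\eta}{\theta}\bar\ell^2,\qquad N=\max\{\|n_k\|,\|n_k^+\|,\|o_{k+1}\|\}+\frac{\|B_k\|}s,\\
Z=M+N,\qquad h^2=\sigma\sum_iS_i\,G_{p,i}(P_i)^2.
\end{gathered}
$$

Neither these scalars nor $v_{k+1}$ depend on the flip of iteration $k$.

**Cross term.** Define

$$
H(v,m)=\min_{q\in[1/\kappa,1]^D}\langle v,q\odot m\rangle.
$$

This function is positively homogeneous and superadditive in $m$. It is $\|v\|$-Lipschitz in $m$ and $\|m\|$-Lipschitz in $v$.

**Lemma A.1 (Noise).** *We have $\mathbb E\|o_k\|^2\le2\Omega_k$, $\mathbb E\|n_k\|^2\le4\Omega_k$, $\mathbb E\|B_k\|^2\le s\nu/a$, and $\mathbb EN^2\le22\Omega_k+2\nu/(as)$.*

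*Proof.* Admissibility gives $\Omega_{k+1}\ge(1-\theta/4)\Omega_k$. By induction and (6),

$$
\begin{aligned}
\mathbb E\|o_{k+1}\|^2&\le(1-\theta)(2+\theta)\Omega_k\le2\Omega_{k+1},\\
\mathbb E\|n_{k+1}\|^2&\le(1-\theta)(4+\theta)\Omega_k+2p\Omega_k\le4\Omega_{k+1},\\
\mathbb E\|B_{k+1}\|^2&\le(1-\theta)s\nu/a+\theta s\nu/a.
\end{aligned}
$$

Since $\mathbb E\|n_k^+\|^2\le5\Omega_k$, we get $\mathbb EN^2\le2(4+5+2)\Omega_k+2\nu/(as)$. ∎

**Lemma A.2 (Pathwise bounds).**

*(a) $\|z_k\|,\|z_k^+\|,\|y_{k+1}\|\le Z$. Also $\|m_{k+1}\|\le M$, $p\bar\ell\le\epsilon\theta M$ and $\tau\sigma\|G_p(P)\|\le h$.*

*(b) $\|X_{k+1}-X_k\|\le\theta sZ$, $\|v_{k+1}-v\|\le\theta r\epsilon\tau Z$ and $\|\bar v-v\|\le\epsilon\tau Z$.*

*(c) $\|u\|\le\|v\|+h+\epsilon Z$ and $H(v,u)\ge\chi\|v\|^2-\|v\|(h+\epsilon Z)$.*

*Proof.* Part (a) follows from the definitions, (6) and $S_i\ge C_\star$. Part (b) follows from (4), (7) and $\bar W-X=B+\gamma az$.

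For (c), write

$$
u=q'\odot\bar v+c(S-|\bar v|)\odot G_p(P),\qquad q'=F_p(P)+c\operatorname{sgn}(\bar v)\odot G_p(P)\in[1/\kappa,1]^D.
$$

Since $0\le S_i-|\bar v_i|\le\min\{S_i,\sigma\}$, the second summand of $u$ has norm at most $h$. Thus $\|u-q'\odot v\|\le h+\epsilon Z$. Finally, $H(v,q'\odot v)\ge\chi\|v\|^2$. ∎

**The safeguard.** Let $\Phi=F_p\odot G_p=((q_-^p)^2-(q_+^p)^2)/4$. It is $L_q$-Lipschitz, and $|\Phi|\le|G_p|$ coordinatewise. Put $\varphi_{\rm out}(P)=\varphi(P)-\varphi(\Pi P)$.

**Lemma A.3.** *We have $\|\Phi(P)-\Phi(\Pi P)\|^2\le2L_q\varphi_{\rm out}(P)$. For finite $R$, also*

$$
\frac{\mu_q}{4R}\|\Pi P-W^\diamond\|^2\le\varphi(\Pi P)\le\frac{2R^2L_q}{\mu_q^2}\|G_p(P)\|^2.
$$

*Proof.* The case $R=\infty$ is trivial. Otherwise, work in one coordinate. If $w>R$, then $0\le\Phi\le G_p$ on $[R,w]$, so

$$
|\Phi(w)-\Phi(R)|^2\le|\Phi(w)^2-\Phi(R)^2|\le2L_q\int_R^wG_p.
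$$

The case $w<-R$ is symmetric. Assumption 3.2 gives $|G_p(w)|\ge\frac{\mu_q}{2R}|\Pi w-w^\diamond|$. Integrating from $w^\diamond$ proves the lower bound. Combining the same inequality with $\varphi(\Pi P)\le\frac{L_q}2\|\Pi P-W^\diamond\|^2$ proves the upper bound. ∎

## B Proof of Theorems 3.1 and 3.3

### B.1 Main proof

Set $\lambda=\chi/48$ and $\Lambda=10/\chi$. Let

$$
\Gamma_k=\frac{f(X_k)-f^*}{s},\qquad \Psi_k=\frac{\Lambda\sigma\varphi(P_k)}a,\qquad j_k=\langle\Phi(\tilde Q_k),v_k\rangle.
$$

The training and tracking potentials are

$$
U_k=\Gamma_k-H(v_k,m_k)+\lambda(\|m_k\|^2+\|\ell_k\|^2),\qquad T_k=\sigma\Big(\frac{\varphi(P_k)}a-\frac{c_kj_k}{2r}\Big).
$$

Our Lyapunov function and its nonnegative counterpart are

$$
V_k=U_k+\Lambda T_k,\qquad\bar V_k=\Gamma_k+\lambda(\|m_k\|^2+\|\ell_k\|^2)+\Psi_k.
$$

Write $d=\varphi_{\rm out}(P_k^+)\ge0$. The following three lemmas are proved in B.2–B.4.

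**Lemma B.1 (Descent of the training potential).**

$$
\frac{\mathbb E_cU_{k+1}-U_k}{\theta}\le-\frac\chi2\|v\|^2-\frac\chi{192}M^2+\frac4\chi h^2+\frac3\chi N^2+2\epsilon Z^2.
$$

**Lemma B.2 (Descent of the tracking potential).**

$$
\frac{\mathbb E[T_{k+1}-T_k]}{\theta}\le\mathbb E\Big[-\frac{h^2}2-\frac{r\sigma}{2a}d+4\epsilon^2\big(\|v\|^2+Z^2+\Omega\big)\Big].
$$

**Lemma B.3 (Comparison).** $|V_k-\bar V_k|\le\frac12\bar V_k+\|n_k\|^2$.

Add Lemma B.1 to $\Lambda$ times Lemma B.2. Use $4\Lambda\epsilon^2=\epsilon/50$, $Z^2\le2M^2+2N^2$ and Lemma A.1. With $\tilde\nu=(1+1/s)\nu/a$, this gives

$$
\mathbb EV_{k+1}\le\mathbb EV_k-\theta_k\mathbb E\Big[\frac\chi4\|v\|^2+\frac\chi{400}M^2+\frac{h^2}\chi+\frac{r\Lambda\sigma}{2a}d\Big]+\frac{90}\chi\theta_k(\theta_k\sigma^2+\tilde\nu).\tag{8}
$$

Lemmas B.3 and A.1 give $\mathbb EV_K\ge-4\Omega_K$. Summing (8) and using Lemma A.1 again yields

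$$
\sum_{k<K}\theta_k\,\mathbb E\big[\|v_k\|^2+M_k^2+h_k^2+N_k^2+\|o_k\|^2\big]\le C_0\Big(1+\sum_{k<K}\theta_k(\theta_k+\nu)\Big),\tag{9}
$$

where $C_0$ depends on neither $R$ nor the schedule.

**Proof of Theorem 3.1.** We have

$$
\|\nabla f(W_k)\|\le\|v_k\|+L\|B_k\|,\qquad\|P_k-Q_k\|=a\|o_k-\ell_k\|,\qquad\|P_k-\tilde Q_k\|=a\|n_k-m_k\|.\tag{10}
$$

Together with $\tau\sigma\|G_p(P_k)\|\le h_k$, this bounds $\mathcal E_k$ by a constant times the bracket on the left of (9). Divide (9) by $K\theta=\epsilon^2\sqrt K$. ∎

**Proof of Theorem 3.3(a).** By (4), $\rho\le r\epsilon/4$. The schedule is admissible because $\theta_{k+1}/\theta_k\ge1-\rho\theta_k/2$.

Put $\Psi_k^{\rm out}=\Lambda\sigma\varphi_{\rm out}(P_k)/a$. Since $\|v\|^2\ge2\mu s\Gamma$ and $h^2\ge\sigma C_\star\|G_p(P)\|^2$, Lemmas A.3 and B.3 give

$$
\frac\chi4\|v\|^2+\frac\chi{400}M^2+\frac{h^2}\chi\ \ge\ 2\rho(\bar V_k-\Psi_k^{\rm out})\ \ge\ \rho V_k-\rho\|n_k\|^2-2\rho\Psi_k^{\rm out}.
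$$

Also $\Lambda\sigma d/a\ge\Psi_{k+1}^{\rm out}$, whether or not a flip occurs. Define $x_k=\mathbb E[V_k+\frac{r\theta_k}2\Psi_k^{\rm out}]$. Since $\theta_{k+1}\le\theta_k$ and $2\rho\le(1-\rho\theta_k)r/2$, inequality (8) implies

$$
x_{k+1}\le(1-\rho\theta_k)x_k+\frac{91}\chi\theta_k(\theta_k\sigma^2+\tilde\nu).
$$

With $t=k+k_0$, we have $\rho\theta_k=2/t$, $(1-2/t)t^{-2}\le(t+1)^{-2}$ and $(t-1)t^{-2}\le(t+1)^{-1}$. As $x_0\ge0$, induction gives

$$
x_k\le\frac{k_0^2\,x_0}{(k+k_0)^2}+\frac{364\,\sigma^2}{\chi\rho^2(k+k_0)}+\frac{91\,\tilde\nu}{\chi\rho}.
$$

Lemma B.3 now yields $\mathbb E\bar V_K\le2x_K+8\Omega_K\le C(1/K+\nu)$.

Smoothness gives $\|v\|^2\le2sL\Gamma$ and $\|G_p\|^2\le2L_q\varphi$. With (10) and Lemma A.1, this bounds $\mathbb E\mathcal E_K$. Lemma A.3 and

$$
\|\Pi Q_K-W^\diamond\|\le\|\Pi P_K-W^\diamond\|+\|P_K-Q_K\|
$$

bound the SP error. Averaging over $k$ bounds $E_K$. ∎

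**Proof of Theorem 3.3(b).** Run the algorithm with $R=\infty$ and any admissible schedule such that $\sum_{k<K}\theta_k(\theta_k+\nu)\le3$. By (12) below, the conditional mean increase of $\varphi(P_k)$ is at most the nonnegative quantity

$$
a\theta_k\Big(\|G_p(P_k)\|\|\bar v_k\|+\frac{L_qa}2(\|u_k\|^2+\Omega_k)\Big).
$$

By Lemma A.2 and (9), these quantities have a bounded expected sum. Hence $\mathbb E\varphi(P_{k'})\le C_1$ for every stopping time $k'\le K$, with $C_1$ independent of the schedule, $K$ and $\nu$.

Assumption 3.2 gives $\varphi(P)\to\infty$ as $\|P\|_\infty\to\infty$. By Markov's inequality at the exit time, we can fix $R'\ge\max\{1,\|W^\diamond\|_\infty\}$ so that, under every such schedule, $P_0,\dots,P_K$ all lie in $[-R',R']^D$ with probability at least $1-\zeta/2$.

Now use the schedule of part (a) for radius $R'$, requiring also $k_0\ge4/\rho^2$. Then $\sum_k\theta_k^2\le2$ and $\sum_{k<K}\theta_k\nu\le K\nu\le1$, as needed.

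Couple this run with one that has safeguard radius $R'$. The two agree until the safeguard first acts, after which we give the second run zero discretization errors. Part (a) and Markov's inequality bound the error of the second run by $C_\zeta/K$ with probability at least $1-\zeta/2$. If the box is never left, the runs coincide and

$$
\|Q_K-W^\diamond\|\le\|\Pi Q_K-W^\diamond\|+\|P_K-Q_K\|,
$$

where $\Pi$ has radius $R'$. A union bound finishes the proof. ∎

### B.2 Proof of Lemma B.1

Smoothness, (7) and Lemma A.2(b) give

$$
\Gamma_{k+1}-\Gamma_k\le\theta\big[-H(v,m^+)+\|v\|N+\tfrac\epsilon2Z^2\big].
$$

The homogeneity and Lipschitz bounds of $H$, with (6) and Lemma A.2, give

$$
\mathbb E_cH(v_{k+1},m_{k+1})\ge(1-\theta)H(v,m^+)-\epsilon\theta\|v\|M-\epsilon\theta ZM.
$$

Superadditivity gives $H(v,m^+)\ge H(v,m)+\theta H(v,u)$. By Lemma A.2(c), the increase of $\Gamma-H(v,m)$, averaged over the flip, is therefore at most

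$$
\theta\big[-\chi\|v\|^2+\|v\|(2\epsilon Z+h+N)+\tfrac32\epsilon Z^2\big].\tag{11}
$$

Next we bound the quadratic terms. Since $\bar m^2-\|m\|^2\le2\theta\bar m\|u\|$,

$$
\mathbb E_c\|m_{k+1}\|^2-\|m\|^2\le(1-\theta)\bar m^2-\|m\|^2+p\bar\ell^2\le-\tfrac\theta2\bar m^2+2\theta\|u\|^2+p\bar\ell^2.
$$

Convexity of the squared norm and $\theta\le2\eta$ give $\|\ell_{k+1}\|^2\le(1-\eta)(\|\ell\|^2+2\theta\|u\|^2)$. This also implies $(1+\eta)\|\ell_{k+1}\|^2\le\|\ell\|^2+2\theta\|u\|^2$. Together, these yield

$$
\|\ell_{k+1}\|^2-\|\ell\|^2\le-\eta\bar\ell^2+2\theta\|u\|^2.
$$

As $2p\le\eta$, the averaged increase of $\lambda(\|m\|^2+\|\ell\|^2)$ is at most

$$
\lambda\theta\Big(-\frac{M^2}4+4\|u\|^2\Big)\le\theta\Big[-\frac\chi{192}M^2+\frac\chi4\big(\|v\|^2+h^2+\epsilon^2Z^2\big)\Big].
$$

Add this to (11), and use

$$
\|v\|(2\epsilon Z+h+N)\le\frac\chi4\|v\|^2+\frac3\chi(4\epsilon^2Z^2+h^2+N^2).
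$$

The coefficient of $Z^2$ is $\frac32\epsilon+12\epsilon^2/\chi+\chi\epsilon^2/4\le2\epsilon$. ∎

### B.3 Proof of Lemma B.2

The potential $\varphi$ is $L_q$-smooth, so

$$
\mathbb E[\varphi(P^+)-\varphi(P)\mid\mathcal F_k]\le a\theta\Big[-c\langle\Phi(P),\bar v\rangle-\frac{h^2}\sigma+\frac{L_qa}2(\|u\|^2+\Omega)\Big].\tag{12}
$$

We also have $\mathbb E_c\varphi(P_{k+1})=\varphi(P^+)-r\theta d$ and $\mathbb E_cc_{k+1}=(1-2r\theta)c_k$. Using (4),

$$
\frac{\mathbb E[T_{k+1}-T_k]}\theta\le\mathbb E\Big[-h^2-\frac{r\sigma}ad+\frac{\epsilon^2}2(\|u\|^2+\Omega)+I_1+I_2+I_3\Big],\tag{13}
$$

where

$$
\begin{gathered}
I_1=\sigma|j_k-\langle\Phi(P),\bar v\rangle|,\qquad I_2=\frac\sigma{2r\theta}\|\Phi(\tilde Q_k)\|\,\|v_{k+1}-v\|,\\
I_3=\frac\sigma{2r\theta}\|v_{k+1}\|\,\mathbb E_c\|\Phi(\tilde Q_{k+1})-\Phi(\tilde Q_k)\|.
\end{gathered}
$$

This is where chopping is used: the decay of $\mathbb E_cc_{k+1}$ cancels the first term of (12) up to $I_1$.

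**Bounds on $I_1$ and $I_2$.** Since $\sigma\|\Phi(\tilde Q_k)-\Phi(P)\|\le\sigma L_qaZ\le\epsilon^2Z$, Lemma A.2 gives

$$
I_1\le\epsilon hZ+\epsilon^2Z\|v\|,\qquad I_2\le\tfrac12(\epsilon hZ+\epsilon^3Z^2).
$$

**Bound on $I_3$.** Without a flip, $\Phi(\tilde Q)$ changes by at most $\eta'L_qaZ$. At a flip, pass through the points $\tilde Q_k$, $P^+$, $\Pi P^+$ and $\tilde Q_{k+1}$. The first and last steps have lengths $a\|z^+\|$ and $a\|y_{k+1}\|$, and Lemma A.3 handles the middle step. The change is thus at most $2L_qaZ+\sqrt{2L_qd}$. Since $(1-p)\eta'+2p\le2\theta$,

$$
I_3\le\Big(\epsilon^2Z+\sigma\sqrt{L_qd/2}\Big)\|v_{k+1}\|\le\epsilon^2Z\|v_{k+1}\|+\frac{r\sigma}{2a}d+\frac{\epsilon^2}4\|v_{k+1}\|^2.
$$

**Combination.** Substitute these bounds into (13), together with

$$
\|v_{k+1}\|\le\|v\|+\epsilon Z,\qquad\|u\|^2\le3(\|v\|^2+h^2+\epsilon^2Z^2),\qquad\tfrac32\epsilon hZ\le\tfrac14h^2+\tfrac94\epsilon^2Z^2,
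$$

and $2Z\|v\|\le Z^2+\|v\|^2$. The coefficients of $h^2$, $\|v\|^2$ and $Z^2$ are then at most $-\frac12$, $3\epsilon^2$ and $4\epsilon^2$. ∎

### B.4 Proof of Lemma B.3

By (4), $\|v\|^2\le2r\epsilon\Gamma$ and $\sigma^2\|G_p(P)\|^2\le2r\epsilon^2\Psi/\Lambda$. Also $|H(v,m)|\le\|v\|\|m\|$ and $|j|\le(\|G_p(P)\|+L_qa\|z\|)\|v\|$. Therefore

$$
\begin{aligned}
|V-\bar V|&\le\sqrt{\Lambda\epsilon^3\,\Gamma\Psi}+2\|v\|\|m\|+\|v\|\|n\|\\
&\le\frac{\Gamma+\Psi}4+\frac\lambda2\|m\|^2+\|n\|^2+\Big(\frac2\lambda+\frac14\Big)\|v\|^2.
\end{aligned}
$$

The last term is at most $194\epsilon\Gamma/\chi\le\Gamma/4$. ∎

## C Proof of the Lower Bounds

### C.1 Proof of Theorem 2.5

Condition on there being no flip before iteration $k$. This event has probability $\prod_{j<k}(1-p_j)$.

In the synchronous version, $W_{j+1}-W_j=t(Q_{j+1}-Q_j)+b_j'$, so

$$
W_k-t\tilde Q_k=1+t+\sum_{j<k}b_j'.
$$

The sum is nonnegative with conditional probability at least $1/2$. In that case $W_k\ge1$ or $\tilde Q_k\le-1$. In the lazy version, $\tilde Q_k=-1$ surely.

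If $W_k\ge1$, then $\mathcal E_k\ge1$. If $\tilde Q_k\le-1$, then either $|P_k-\tilde Q_k|\ge1/2$ or $P_k\le-1/2$. The latter gives $G_p(P_k)^2\ge\tanh^2(1/2)/16>1/100$. Hence $\mathcal E_k\ge1/100$ with conditional probability at least $1/2$. ∎

### C.2 Proof of Theorem 3.4

**(a)** Each gradient is equivalent to one independent sample from $\mathcal N(w^*,1/256)$. We use the van Trees inequality (Gill and Levit, 1995). For a smooth prior density on an interval that vanishes at the endpoints, it bounds the Bayes mean squared error of any estimator below by $1/(I+I_0)$. Here $I$ and $I_0$ are the Fisher informations of the data and the prior.

For the density $\cos^2(\pi w^*/2)$ on $[-1,1]$ and $k$ samples, $I_0=\pi^2$ and $I=256k$. The prior average of $\mathbb E|\nabla f(W_k)|^2$ is thus at least $256/(256k+\pi^2)\ge1/(k+1)$. Taking $k=K$, or averaging over $k<K$, proves the claims.

**(b)** Let $e_k=\mathbb E\mathcal E_k$, which we may assume is bounded. Put $\psi(x)=1-\cos x$. On instance (3), $\psi\le CG_p^2$ and $|\psi'|\le C|G_p|$.

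Let $x=P_k^+-b_k$. The conditional mean of $x-P_k$ has magnitude at most $\alpha_k(|\nabla f(\bar W_k)|+|G_p(P_k)|)\le C\alpha_k\sqrt{\mathcal E_k}$. Also $\mathbb E(x-P_k)^2=O(\alpha_k^2)$. Since $|\psi''|\le1$,

$$
|\mathbb E\psi(x)-\mathbb E\psi(P_k)|\le C\alpha_ke_k+O(\alpha_k^2).
$$

Because $b_k$ is an independent Gaussian,

$$
\mathbb E\psi(P_k^+)=\mathbb E\psi(x)+(1-e^{-\alpha_k\nu/2})\big(1-\mathbb E\psi(x)\big).
$$

The safeguard acts with probability $p_k\mathbb P(|P_k^+|>R)\le p_k\mathbb P(|P_{k+1}|\ge1)\le C\alpha_ke_{k+1}$, and it changes $\psi$ by at most 2. Consequently,

$$
\mathbb E\psi(P_{k+1})-\mathbb E\psi(P_k)\ge\alpha_k\Big(\frac\nu2-C(e_k+e_{k+1})-o(1)\Big).
$$

The left side has bounded partial sums, while $\sum_k\alpha_k=\infty$. Hence $\limsup_ke_k\ge\nu/(4C)$. ∎
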